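# How long must exploration sampling run? Uniform finite-sample guarantees for policy choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing guarantees for exploration sampling fix the treatments, their effects and the wave size, and let the number of waves grow. We prove a finite-sample guarantee that is uniform in all three. With $k$ treatments, $T$ waves of size $N$, and constrained-optimal posterior exponent $\Lambda$, assignment shares and the posterior error exponent approach their limits whenever $T/k\to\infty$ and $NT\Lambda/\log k\to\infty$. Neither condition can be relaxed to a large constant. Combined with a stopping rule, exploration sampling achieves expected policy regret at most $\rho$ with $\Lambda^{-1}\log(1/\rho)$ expected observations, plus an explicit remainder. The results need no forced exploration, allow ties among inferior treatments, and also cover top-two Thompson sampling.

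KEYWORDS: EXPERIMENTAL DESIGN, POLICY CHOICE, BEST ARM IDENTIFICATION, UNIFORMITY

## 1 Introduction

An organization planning an adaptive experiment must decide how many policies to try, how many people to enroll, and how often to update the assignment. A limit theorem answers the question "Where will the design end up?" These decisions depend on another one: "When will it get there?"

We study this question for exploration sampling, introduced by Kasy and Sautmann (2021). Their Theorem 1, as corrected by Ariu et al. (2021), says that the best treatment eventually receives half of the sample. The other shares converge to an allocation that equalizes the evidence against the inferior treatments, and the posterior error probability decays at the best exponent $\Lambda$ compatible with the first property. The theorem provides no error bound, and it does not cover small effects, many treatments, or large waves.

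We bound the error in each of these conclusions, with constants that depend only on how far the best success rate is from 0 and 1. Two requirements emerge. The number of waves should be large relative to $k$. The sample should be large relative to $\log k$ times the sum of the inverse squared gaps to the best treatment. We show that both requirements are sharp. Gaps between inferior treatments play no role.

The original theorem also claimed that frequentist expected regret, at a fixed horizon, decays at the oracle rate of Glynn and Juneja (2004), constrained to give half of the sample to the best treatment. Ariu et al. (2021) showed that this is false; see Goldberger (2026) and Li and Wan (2026) for related impossibility results. We do not restore that claim. Our exponential bounds concern posterior regret at a fixed horizon, and frequentist regret when the experimenter chooses when to stop.

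Exploration sampling is related to the top-two algorithms of Russo (2016). Qin et al. (2017), Shang et al. (2020) and Jourdan et al. (2022) derive the asymptotic expected sample size of such algorithms when all means are distinct. Jourdan and Degenne (2023) give finite-sample bounds for a rule based on upper confidence bounds, with normal outcomes. Closest to our work, Nguyen and Dam (2026) obtain the sharp leading term for an empirical-best rule with binary outcomes, sampled one at a time. Their remainders involve instance-dependent constants, and their bound on expected sample size is established under distinct means, forced exploration, or an assumed exploration property. We know of no earlier finite-sample bound on the shares or the posterior exponent of exploration sampling or top-two Thompson sampling. Our proof builds on the threshold argument of Agrawal and Goyal (2013) and the self-correction argument of Russo (2016).

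## 2 Setup

**Treatments and outcomes.** There are $k\ge2$ treatments. Treatment $d$ yields independent binary outcomes with mean $\theta^d$. The best treatment is unique, and for the analysis we label it 1. Write $\Delta^d=\theta^1-\theta^d$ and $\delta=\min_{d\ne1}\Delta^d$. Inferior treatments may be tied and may have success rate zero.

**Beliefs.** The priors are independent and uniform, the default in Kasy and Sautmann (2021). Each wave has $N$ units. After wave $t$, treatment $d$ has $m_t^d$ observations, and $p_t^d$ is the posterior probability that it is best.

**Assignment.** Wave $t+1$ uses target shares $q_t^d$ and assigns $n_{t+1}^d$ units to treatment $d$. Given the past, units are assigned independently, with probabilities that may vary across units and average to $q_t^d$. This covers i.i.d. assignment. It also covers assigning $\lfloor Nq_t^d\rfloor$ units deterministically and the remainder independently at random.

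**Policy choice and regret.** After wave $T$, the treatment $d_T^*$ with the highest posterior mean is chosen. Expected policy regret is $\mathrm R(T)=E[\Delta^{d_T^*}]$. Throughout, $P$ and $E$ are conditional on the true $\boldsymbol\theta$.

## 3 Exploration sampling

Exploration sampling sets
$$q_t^d=\frac{p_t^d(1-p_t^d)}{\sum_{d'}p_t^{d'}(1-p_t^{d'})}.$$
We use only the inequalities
$$\frac{p_t^d}{2}\le q_t^d\le\min\left\{\frac12,\ \frac{p_t^d}{1-\max_{d'}p_t^{d'}}\right\}.\tag{3.1}$$
They hold because the denominator lies between $2p_t^d(1-p_t^d)$ and $2(1-p_t^d)$, and is at least $1-\max_{d'}p_t^{d'}$.

**The limiting allocation.** Let $K(x,y)$ be the Kullback–Leibler divergence of $Ber(x)$ from $Ber(y)$, and define
$$G^d(u,v)=\min_y\,[uK(\theta^1,y)+vK(\theta^d,y)].$$
Since $G^d(1/2,\cdot)$ is continuous and increases strictly from zero, there are unique shares $w^d$ and a unique $\Lambda>0$ with
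$$w^1=\tfrac12,\qquad \sum_{d\ne1}w^d=\tfrac12,\qquad G^d(\tfrac12,w^d)=\Lambda\quad(d\ne1).$$
For fixed $(k,N,\boldsymbol\theta)$, Ariu et al. (2021, Theorem 4.1) show that $m_T^d/(NT)\to w^d$ and $-\log(1-p_T^1)/(NT)\to\Lambda$ almost surely. They also show that no design giving half of the sample to treatment 1 has a larger posterior exponent. By Lemma 1 below, $1/\Lambda$ is of the order of $\sum_{d\ne1}(\Delta^d)^{-2}$.

## 4 The finite-sample behavior of exploration sampling

**A uniform bound.** Our main result holds at all horizons simultaneously. The random variable $U$ in it accounts for the observations lost to an unlucky start and to assignment in waves.

**Theorem 1** *For every $a\in(0,1/2)$ there is a constant $C$ with the following property. Let $k\ge2$, $N\ge1$ and $\theta^1\in[a,1-a]$, and consider exploration sampling or any other rule satisfying (3.1). There is a random variable $U\ge0$ with*
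$$E\sqrt{\frac{U}{\Lambda^{-1}+kN}}\le C,\qquad E[U]\le C\left(\frac{\log^3(2/\Lambda)}{\Lambda}+kN\right),\tag{4.1}$$
*such that, for every $T\ge1$ satisfying*
$$\epsilon_T:=C\left(\sqrt{\frac{\log(k+NT\Lambda)}{NT\Lambda}}+\frac{U}{NT}\right)\le1,$$
*the following statements hold.*

1. *The share of the best treatment satisfies $\left|m_T^1/(NT)-1/2\right|\le\epsilon_T$.*

2. *The shares satisfy $\sum_d|m_T^d/(NT)-w^d|\le\epsilon_T$, and $m_T^d\ge(1-\epsilon_T)w^dNT$ for every $d$. If $d\ne1$ and $w^d\ge\epsilon_T$, then*
$$\left|\frac{-\log p_T^d}{NT\Lambda}-1\right|\le\frac{\epsilon_T}{w^d}.$$

3. *The chosen policy is $d_T^*=1$, and*
$$\left|\frac{-\log(1-p_T^1)}{NT\Lambda}-1\right|\le\epsilon_T.$$
*In particular, posterior expected policy regret is at most $e^{-(1-\epsilon_T)NT\Lambda}$.*

For fixed parameters, this gives the known almost sure limits with error $O(\sqrt{\log T/T})$. More generally, let $k$, $N$, $T$ and $\boldsymbol\theta$ all vary, with $\theta^1\in[a,1-a]$. If
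$$\frac Tk\to\infty\qquad\text{and}\qquad\frac{NT\Lambda}{\log k}\to\infty,\tag{4.2}$$
then (4.1) gives $\epsilon_T\to^p0$, and so
$$\sum_d\left|\frac{m_T^d}{NT}-w^d\right|\to^p0,\qquad\frac{-\log(1-p_T^1)}{NT\Lambda}\to^p1.\tag{4.3}$$
Condition (4.2) contains no logarithm, or iterated logarithm, of the sample size or of the gaps.

Appendix A proves the theorem using six lemmas. Lemmas 1 and 2 give tail bounds whose prefactors do not depend on the sample size. Lemmas 3 to 5 bound the time during which a treatment is neglected because of bad early outcomes. Lemma 6 converts sample counts into posterior probabilities. The main argument first shows that the best treatment leads in most waves, and then that little of the sample is assigned in excess of the limiting shares. Finally, it shows that no single treatment falls behind. This last step is needed because one neglected treatment can determine the posterior error, however small its share.

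**Sharpness.** The first condition in (4.2) is needed for exploration sampling, and the second for every design.

**Proposition 1** *Neither condition in (4.2) can be replaced by a constant lower bound.*

1. *For every $\lambda>0$, there is a sequence with $\theta^1=2/3$, $T/k\to\infty$ and $NT\Lambda/\log k\to\lambda$ along which no assignment rule satisfies (4.3).*

2. *For every integer $J\ge1$, there is a sequence with $\theta^1=2/3$, $k\to\infty$, $NT\Lambda/\log k\to\infty$ and $T/k\to J+1/2$ along which exploration sampling has*
$$\sum_d\left|\frac{m_T^d}{NT}-w^d\right|\ge\frac1{4J+2}-o_p(1).$$

**Frequentist regret.** Fix $\rho\in(0,1/2)$. Stop at the first wave $\sigma$ with
$$1-\max_dp_\sigma^d\le\frac{\rho}{6k(N\sigma+1)^2},$$
and implement the treatment attaining the maximum.

**Proposition 2** *Under the assumptions of Theorem 1, this procedure has error probability, and hence expected policy regret, at most $\rho$. With $\ell=\log(1/\rho)$ and $C$ depending only on $a$,*
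$$E[N\sigma]\le\frac{\ell+C\sqrt{\ell\log(k+\ell)}+C\log^3(2/\Lambda)}{\Lambda}+CkN.$$

The leading term is optimal under the same constraint as before. By Kaufmann et al. (2016, Lemma 1), a procedure with error probability at most $\rho$ at every parameter has $G^d(E[m_\sigma^1],E[m_\sigma^d])\ge\log(1/(2.4\rho))$ for all $d\ne1$. If half of its expected sample goes to treatment 1, then $E[N\sigma]\ge\Lambda^{-1}\log(1/(2.4\rho))$.

## 5 Extensions

**Top-two Thompson sampling.** With tuning parameter $1/2$, the rule of Russo (2016) has
$$q_t^d=\frac{p_t^d}{2}\Big(1+\sum_{d'\ne d}\frac{p_t^{d'}}{1-p_t^{d'}}\Big).$$
Each denominator is at least $p_t^d$ and at least $1-\max_jp_t^j$, so (3.1) holds. Theorem 1 and Proposition 2 therefore apply to this rule, with or without waves.

**Regret at a fixed horizon.** Theorem 1 gives $\mathrm R(T)\le P(\epsilon_T>1)$. Once $NT\Lambda/\log k$ exceeds a constant, Markov's inequality bounds this by a constant times $\log^3(2/\Lambda)/(NT\Lambda)+k/T$.

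**Scope.** Our proof uses the uniform prior, whereas the pointwise limits are known for all Beta priors. We have not optimized the constants or the power of the logarithm in (4.1).

## A Proofs

Positive constants $c$ and $C$ depend only on $a$ and may change from line to line. Numbered constants are fixed in the order in which they appear.

We draw in advance a *table* containing an infinite outcome sequence for each treatment, independently of the assignment randomization. Let $x^d(n)$ be the mean of the first $n$ entries for $d$, with $x^d(0)=\theta^d$, and let $x_t^d=x^d(m_t^d)$. Posterior draws are written $\tilde\theta^d$. The posterior after wave $t$ is $\Pi_t$, and the posterior of one treatment after $n$ of its observations is $\Pi_{(n)}$. For $j\ge0$, *block $j$* consists of the $2^j$ counts $n$ with $2^j\le n+1<2^{j+1}$.

Write $K_+(x,y)=K(x,y)\mathbf 1(x<y)$ and $K_-(x,y)=K(x,y)\mathbf 1(x>y)$. Let $I=[a/4,1-a/4]$, which contains the thresholds
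$$y_-=\theta^1-\delta/2,\qquad y_+=\theta^1+a\delta/2.$$
We normalize time and counts as
$$A_t=Nt\Lambda,\qquad h_t^d=\Lambda m_t^d/w^d,\qquad\text{so that}\qquad\sum_dw^dh_t^d=A_t.$$

### A.1 The limiting allocation and tail bounds

**Lemma 1** *For $y\in I$ and $x,x'\in[0,1]$, we have $2(x-y)^2\le K(x,y)\le C(x-y)^2$ and*
$$\left|\sqrt{K_\pm(x,y)}-\sqrt{K_\pm(x',y)}\right|\le C\sqrt{K(x,x')}.\tag{A.1}$$
*For $d\ne1$, the minimizer $y_d$ in $G^d(1/2,w^d)$ lies in $[y_-,\theta^1]$, and*
$$c\Lambda\le w^d(\Delta^d)^2/2\le w^dK(\theta^d,y_d)\le\Lambda.\tag{A.2}$$
*Moreover, $\Lambda\le\min\{\log2,\ C\delta^2,\ C/k\}$.*

**Proof:** The quadratic bounds are Pinsker's inequality and $K(x,y)\le(x-y)^2/(y(1-y))$. For $x\ne y$,
$$\left|\partial_x\sqrt{K(x,y)}\right|=\frac{|\operatorname{logit}x-\operatorname{logit}y|}{2\sqrt{K(x,y)}}\le\frac{C}{\sqrt{x(1-x)}}.$$
Indeed, the ratio is bounded on $[a/8,1-a/8]$ by Pinsker's inequality, and it grows only logarithmically outside that interval. With $\phi(x)=\arcsin\sqrt x$, the left side of (A.1) is thus at most $C|\phi(x)-\phi(x')|$. Jensen's inequality gives
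$$K(x,x')\ge-2\log\cos(\phi(x)-\phi(x'))\ge(\phi(x)-\phi(x'))^2,$$
which proves (A.1).

The minimizer in $G^d(u,v)$ is $(u\theta^1+v\theta^d)/(u+v)$. Since $w^d\le1/2$, we have $y_d-\theta^d\ge\Delta^d/2$. Together with $\Lambda\le w^dK(\theta^d,\theta^1)$, this proves (A.2). The bounds on $\Lambda$ follow from (A.2) and $G^d(1/2,1/2)\le\log2$.

To show $y_d\ge y_-$, define, for $x<y<\theta^1$,
$$\psi(x,y)=K(\theta^1,y)+\frac{\theta^1-y}{y-x}K(x,y),$$
so that $\psi(\theta^d,y_d)=2\Lambda$. This function equals $\min_s[K(\theta^1,s)+vK(x,s)]$ at $v=(\theta^1-y)/(y-x)$, so it is strictly decreasing in $y$. It is nonincreasing in $x$ by convexity of $K(\cdot,y)$. If $d'$ is a second-best treatment, it follows that $y_d\ge y_{d'}\ge y_-$. □

**Lemma 2** *Consider one treatment, and drop its superscript.*

1. *For $y\in(0,1)$ and $u=nK_+(x(n),y)$, we have $\Pi_{(n)}(\tilde\theta>y)\le e^{-u}$. If $y\in I$, this probability is at least $ce^{-u}/(1+\sqrt u)$. The same bounds hold for $\Pi_{(n)}(\tilde\theta<y)$, with $K_-$ in place of $K_+$.*

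2. *For $n_0>0$, $v\ge0$ and every block $j$,*
$$P\Big(\sup_{n\ge n_0}K(x(n),\theta)>v\Big)\le2e^{-n_0v},\qquad P\Big(\max_{n\in\text{block }j}nK(x(n),\theta)>v\Big)\le C(1+v)e^{-v}.$$

**Proof:** With $r$ successes, $\Pi_{(n)}(\tilde\theta>y)=P(Bin(n+1,y)\le r)$. This lies between $(1-y)P(Bin(n,y)\le r)$ and $P(Bin(n,y)\le r)$. Chernoff's inequality gives the upper bound. Zubkov and Serov (2013) prove that, for $0<r<n$,
$$P(Bin(n,y)\le r)\ge\Phi\left(\operatorname{sign}(r/n-y)\sqrt{2nK(r/n,y)}\right),$$
where $\Phi$ is the standard normal distribution function. The inequality is immediate for $r\in\{0,n\}$. The lower bound now follows from $\Phi(-\sqrt{2u})\ge ce^{-u}/(1+\sqrt u)$. Exchanging successes and failures gives the other tail.

The first bound in part 2 is the maximal Chernoff inequality. The second follows by peeling, as in Garivier and Cappé (2011). For $j\ge1$ the block has the form $[n_0,2n_0]$. For $v\ge1$, split it into $\lceil v\rceil$ equal intervals. The endpoints of each have ratio at most $1+1/v$, so each contributes at most $2e^{1-v}$ by the first bound. The remaining cases are trivial. □

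### A.2 Time lost to unlucky outcomes

For a nonnegative function $f$ of the count, determined by the table, let
$$S^d(f)=N\sum_{t\ge1}\min\{1,\ q_t^df(m_t^d)\}.$$

**Lemma 3** *Let $F_j$ be the maximum of $f$ on block $j$. Let $v_j=(2^{j+2}k/N)\mathbf 1(2^j<N)$, so that $\sum_jv_j\le8k$. Then*
$$E[S^d(f)\mid\text{table}]\le8\sum_j\left(2^jF_j+Nv_j\mathbf 1(F_j>0)\right).$$
*If $f$ takes values in $\{0\}\cup[N,\infty)$, this expectation is also at most $12\sum_nf(n)$.*

**Proof:** Condition on the table and the first wave, and drop $d$. Fix a set $\mathcal J$ of $b$ consecutive counts and a number $F>0$, and let
$$X=N\sum_{t\ge1}\min\{1,q_tF\}\mathbf 1(m_t\in\mathcal J).$$
Waves that start with $m_t\in\mathcal J$ assign at most $b+N$ units to the treatment in total. Hence $E[X]\le(b+N)F$.

For a second bound, put $\kappa=\max\{1,N/F\}$. Along every path, $\sum_t\min\{n_{t+1},\kappa\}\mathbf 1(m_t\in\mathcal J)\le b+\kappa$. Since $n_{t+1}$ is a sum of independent Bernoulli variables given the past,
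$$E[\min\{n_{t+1},\kappa\}\mid\text{past}]\ge\kappa E[1-e^{-n_{t+1}/\kappa}\mid\text{past}]\ge\kappa(1-e^{-Nq_t/(2\kappa)})\ge\tfrac14\min\{Nq_t,\kappa\}.$$
Also $N\min\{1,q_tF\}\le F\min\{Nq_t,\kappa\}$. Therefore $E[X]\le4F(b+\kappa)\le8bF+4N$. Applying this to single counts proves the last claim.

For the first claim, use the first bound on blocks with $2^j\ge N$, and the second on the others. Block $j$ is visited at some $t\ge1$ only if $m_1+1<2^{j+1}$. Since $q_0\ge1/(2k)$,
$$E\frac1{m_1+1}=\int_0^1E[s^{m_1}]\,ds\le\int_0^1e^{-N(1-s)/(2k)}ds\le\frac{2k}N.$$
By Markov's inequality, a block with $2^j<N$ is visited with probability at most $v_j$, whatever the table. □

Define $g(n)=\mathbf 1(x^1(n)<y_-)/\Pi_{(n)}(\tilde\theta^1>y_-)$ and $V=S^1(2g)$.

**Lemma 4** *Both bounds in (4.1) hold with $V$ in place of $U$.*

**Proof:** For $x<y_-$ we have $K(x,\theta^1)\ge K(x,y_-)+K(y_-,\theta^1)$, and the last term is at least $\delta^2/2\ge c\Lambda$. Lemma 2 thus gives, for $u\ge0$,
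$$P\Big(\max_{n\in\text{block }j}nK_+(x^1(n),y_-)>u\Big)\le C(1+u)e^{-u-c2^j\Lambda}.$$
Let $F_j$ be the maximum of $g$ on block $j$. It is zero if the displayed maximum is zero, and at most $C(1+\sqrt u)e^u$ if that maximum equals $u$. Integrating,
$$E\sqrt{F_j}\le Ce^{-c2^j\Lambda},\qquad E\min\{F_j,N\}\le C\log^3(2N)\,e^{-c2^j\Lambda}.$$
Lemma 3 and the conditional Jensen inequality give the first bound:
$$E\sqrt{V/(\Lambda^{-1}+kN)}\le C+C\sum_j\sqrt{2^j\Lambda}\,e^{-c2^j\Lambda}\le C.$$

For the mean, split $g$ into $g\mathbf 1(g\le N)$ and $g\mathbf 1(g>N)$. By Lemma 3,
$$E[V]\le C\Big(\Lambda^{-1}\log^3(2N)+kN+\sum_nE[g(n)]\Big).$$
Treating $N\le\Lambda^{-2}$ and $N>\Lambda^{-2}$ separately, the first term is at most $C(\Lambda^{-1}\log^3(2/\Lambda)+N)$.

The last sum is of the type bounded by Agrawal and Goyal (2013); we give a direct argument. Let $\beta_v(r)=P(Bin(n,v)=r)$, so that $\Pi_{(n)}(\tilde\theta^1>y_-)=(n+1)\int_{y_-}^1\beta_v(r)\,dv$. For $v>r/n$ we have $\partial_v\log\beta_v(r)\le-4(nv-r)$. If $r<ny_-$ and $v\in[y_-,y_-+\delta/4]$, integration gives
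$$\beta_v(r)\ge\beta_{\theta^1}(r)\exp\left(\delta(ny_--r)+n\delta^2/4\right).$$
Therefore
$$E[g(n)]\le\frac{4e^{-n\delta^2/4}}{(n+1)\delta}\sum_{r<ny_-}e^{-\delta(ny_--r)}\le\frac{8e^{-n\delta^2/4}}{(n+1)\delta^2}.$$
The sum over $n$ is at most $C\delta^{-2}\log(2/\delta)\le C\Lambda^{-1}\log(2/\Lambda)$. □

Inferior treatments can also be unlucky. Ruling this out at all small counts would cost an iterated logarithm of the gaps, so we bound its duration instead. Given $z>0$, call $d\ne1$ *hidden* at $t$ if $h_t^d<1$ and $\Pi_t(\tilde\theta^d>y_+)<e^{-z}$. Let $W_z$ be $N$ times the number of $t\ge1$ at which some hidden $d$ satisfies $p_t^d\ge\Pi_t(\tilde\theta^d>y_+)/2$.

**Lemma 5** *There is a $\gamma\in(0,1)$, depending only on $a$, such that $P(W_z>\Lambda^{-1}+N)\le Ck^2e^{-\gamma z}$.*

**Proof:** Let $f^d(n)=1/\Pi_{(n)}(\tilde\theta^d>y_+)$ if $n<w^d/\Lambda$ and this ratio exceeds $e^z$. Let $f^d(n)=0$ otherwise. By (3.1), $W_z\le\sum_{d\ne1}S^d(4f^d)$.

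For $n<w^d/\Lambda$, Lemma 1 gives $nK(\theta^d,y_+)\le C$. By (A.1) and Lemma 2, it follows that $f^d(n)\le C\exp(CnK(x^d(n),\theta^d))$. Part 2 of Lemma 2 then shows that the block maxima $F_j^d$ satisfy $E[(F_j^d)^{2\gamma}]\le C$ for a small enough $\gamma$. Each is either zero or larger than $e^z$, so $E[(F_j^d)^\gamma]$ and $P(F_j^d>0)$ are at most $Ce^{-\gamma z}$.

Only blocks with $2^j\le2/\Lambda$ contribute. Apply Markov's inequality given the table, then Lemma 3, and then $\min\{1,\sum_is_i\}\le\sum_i\min\{s_i,s_i^\gamma\}$. This yields
$$P(W_z>\Lambda^{-1}+N)\le C\sum_{d\ne1}\ \sum_{j:\,2^j\le2/\Lambda}\left((2^j\Lambda)^\gamma+v_j\right)e^{-\gamma z}\le Ck^2e^{-\gamma z}.\qquad\square$$

### A.3 Posterior probabilities on a typical event

For $\bar A\in\{2,4,8,\dots\}$, put $z=(4/\gamma)\log(k+\bar A)$, so that $k\bar Ae^{-z}\le1/4$. Let $\mathcal E(\bar A)$ be the event that the following three conditions hold.

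- **(E1)** For all $d$, all integers $1\le i\le4\bar A$ and all $n\ge w^di/\Lambda$, we have $(w^di/\Lambda)K(x^d(n),\theta^d)\le z$.

- **(E2)** Let $\mathcal D$ be $\{1\}$ or $\{2,\dots,k\}$, and let $0\le i\le4\bar A$ be an integer. For each of the two sequences of sets $\mathcal S_s=\{d\in\mathcal D:h_s^d<i\}$ and $\mathcal S_s=\{d\in\mathcal D:h_s^d\ge i\}$, and all $t$ with $A_t\le\bar A$,
$$\Lambda\Big|\sum_{s<t}\sum_{d\in\mathcal S_s}(n_{s+1}^d-Nq_s^d)\Big|\le\sqrt{\bar Az}.$$

- **(E3)** $W_z\le\Lambda^{-1}+N$.

By Lemma 2, (E1) fails with probability at most $8k\bar Ae^{-z}$. By the maximal Hoeffding inequality, each sequence in (E2) violates its bound with probability at most $2e^{-2z/\Lambda}\le2e^{-z}$. With Lemma 5, this gives $P(\mathcal E(\bar A)^c)\le C\bar A^{-2}$.

Let $A^*$ be the largest $\bar A$ for which the event fails, or zero if there is none. Then $E[A^*]\le C$. By Lemma 4,
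$$U=V+kN+A^*/\Lambda$$
satisfies (4.1).

Now fix $T$ with $\epsilon_T\le1$, and write $A=A_T$. We choose the constant in $\epsilon_T$ last, and as large as needed. Then $A>\max\{1,A^*\}$, so $\mathcal E(\bar A)$ holds for the $\bar A$ with $\bar A/2<A\le\bar A$. Define
$$D=\sqrt{Az}+\Lambda U.$$
We may assume that $D/A$ is at most any prescribed constant times $\epsilon_T$. In particular, $1\le z\le D\le A$. Condition (E1) implies
$$(w^dH/\Lambda)K(x_t^d,\theta^d)\le2z\qquad\text{whenever }1\le H\le\min\{h_t^d,4\bar A\}.\tag{A.3}$$

Call $d$ *light* at $t$ if $h_t^d<z_1:=\lceil C_1z\rceil$.

**Lemma 6** *If $C_1$ is large enough, the following hold for $t\le T$ and $d\ne1$.*

1. *If $d$ is not light, then $\Pi_t(\tilde\theta^d>y_-)\le e^{-z}$. If treatment 1 is not light, then $\Pi_t(\tilde\theta^1<y_-)$ and $\Pi_t(\tilde\theta^1>y_+)$ are at most $e^{-z}$.*

2. *Let $z_1\le H\le2A$ and $0\le b\le H$. If $h_t^1\ge H$ and $h_t^d\ge H+b$, then $p_t^d\le\exp(-H-cb+CD)$.*

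3. *Let $0\le b\le H\le2A$. If $1\le h_t^1\le H$, $h_t^d\le H-b$, and $d$ is not hidden, then*
$$1-p_t^1\ge\Pi_t(\tilde\theta^1<y_d)\,\Pi_t(\tilde\theta^d>y_d)\ge\exp(-H+cb-CD).$$

**Proof:** We drop the subscript $t$.

For part 1, note that $y_--\theta^d\ge\Delta^d/2$. By (A.1)–(A.3),
$$\sqrt{m^dK_+(x^d,y_-)}\ge\sqrt{(w^dz_1/\Lambda)K_+(x^d,y_-)}\ge\sqrt{cz_1}-C\sqrt z\ge\sqrt z.$$
Now apply Lemma 2. The argument for treatment 1 is the same, using $\delta^2\ge c\Lambda$.

For part 2, put $u=H/(2\Lambda)\le m^1$ and $v=(H+b)w^d/\Lambda\le m^d$, and note that $v\le2u$. By Lemma 2, the variables $m^1K_-(x^1,\tilde\theta^1)$ and $m^dK_+(x^d,\tilde\theta^d)$ are stochastically dominated, under the posterior, by independent standard exponentials. When $\tilde\theta^d\ge\tilde\theta^1$, their sum is at least
$$\hat G=\min_y\,[uK_-(x^1,y)+vK_+(x^d,y)].$$
Hence $p^d\le(1+\hat G)e^{-\hat G}$.

A minimizer is the weighted mean of $x^1$ and $x^d$ if $x^d<x^1$, and is $x^1$ otherwise. It therefore lies in $[x^1/3,x^1]$. For large $C_1$, (A.3) gives $|x^1-\theta^1|\le a/4$, so this interval is contained in $I$. By (A.1), (A.3) and the triangle inequality in $\mathbb R^2$,
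$$\sqrt{\hat G}\ge\sqrt{G^d(u,v)}-C\sqrt z.$$
The minimizer $y$ in $G^d(u,v)$ has $y-\theta^d\ge\Delta^d/3$. Thus $G^d(u,v)\ge H+bw^dK(\theta^d,y)/\Lambda\ge H+cb$ by (A.2). It follows that $\hat G\ge H+cb-C\sqrt{Az}$. Since $(1+s)e^{-s}$ is decreasing on $s\ge0$ and $\log(1+CA)\le Cz$, part 2 follows.

For part 3, the numbers $K(\theta^1,y_d)/(2\Lambda)$ and $w^dK(\theta^d,y_d)/\Lambda$ sum to one, and the second is at least $c$. Hence
$$m^1K(\theta^1,y_d)+m^dK(\theta^d,y_d)\le H-cb.$$
By Lemma 2, (A.1) and (A.3),
$$-\log\Pi(\tilde\theta^1<y_d)\le m^1K(\theta^1,y_d)+C\sqrt{Az}.$$
The corresponding bound for $-\log\Pi(\tilde\theta^d>y_d)$ follows in the same way if $h^d\ge1$. If $h^d<1$, this quantity is at most $z$, because $d$ is not hidden and $y_d\le y_+$. □

### A.4 Proof of Theorem 1

**Step 1: the best treatment receives about half of the sample at every $t\le T$.**

Let $\pi_t=\Pi_t(\tilde\theta^1>y_-)$ and $Q_t=\Pi_t(\max_{d\ne1}\tilde\theta^d\le y_-)$. By independence, $p_t^1\ge\pi_tQ_t$. Splitting according to whether the best inferior draw exceeds $y_-$,
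$$1-p_t^1\le\sum_{d\ne1}\min\{p_t^d,\Pi_t(\tilde\theta^d>y_-)\}+\min\{1-\pi_t,\ p_t^1/\pi_t\}.$$
If $x_t^1\ge y_-$, then $\pi_t\ge c$ by Lemma 2. Otherwise $1/\pi_t=g(m_t^1)$. Part 1 of Lemma 6 and (3.1) therefore give
$$1-p_t^1\le C\sum_{d\text{ light}}q_t^d+\min\{1,2q_t^1g(m_t^1)\}+ke^{-z}.$$
At most $z_1/\Lambda+kN$ units are ever assigned to light treatments. Summing over $t$, and using (E2) and $g(0)=0$,
$$N\Lambda\sum_{t<T}(1-p_t^1)\le CD.\tag{A.4}$$
Since $p_t^1/2\le q_t^1\le1/2$, another application of (E2) gives a constant $C_2\ge1$ with
$$|h_t^1-A_t|\le C_2D\qquad(t\le T).\tag{A.5}$$
This proves claim 1.

Call $t<T$ *regular* if treatment 1 is not light, $p_t^1\ge3/4$, and no treatment is hidden. We claim that
$$N\Lambda\cdot\#\{t<T:t\text{ is not regular}\}\le CD.\tag{A.6}$$
Failures of the first two conditions are bounded by (A.5) and (A.4). When those two conditions hold, every $d\ne1$ satisfies
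$$p_t^d\ge\Pi_t(\tilde\theta^d>y_+)\left(p_t^1-\Pi_t(\tilde\theta^1>y_+)\right)\ge\tfrac12\Pi_t(\tilde\theta^d>y_+).$$
The remaining failures are thus counted by $W_z$, and (E3) applies. At regular times, (3.1) gives $q_t^d\le p_t^d/(1-p_t^1)$.

**Step 2: the total deviation from the limiting shares is small at every $t\le T$.**

Let $B=C_3D$, with $C_3$ large enough that $B\ge\max\{C_2D,z_1\}$. Consider a regular $s$ with $A_s\ge2B$. By (A.5), the weighted average $\sum_{d\ne1}2w^dh_s^d=2A_s-h_s^1$ is at most $A_s+C_2D$. Some inferior treatment therefore has $h_s^d\le A_s+C_2D$, and part 3 of Lemma 6 gives
$$1-p_s^1\ge\exp(-A_s-CD).$$
For any $d\ne1$ with $h_s^d\ge A_s+B$, part 2 with $H=A_s-C_2D$ and $b=B$ gives
$$p_s^d\le\exp(-A_s-cB+CD).$$
The constants in these two bounds do not depend on $C_3$. For large $C_3$, every such $d$ thus has $q_s^d\le e^{-D}\le e^{-z}$.

Fix $t\le T$, and let $i=\lceil A_t+B\rceil$. Consider the units assigned in the first $t$ waves to inferior treatments that start the wave with $h^d\ge i$. By the preceding bound, (A.6) and (E2), there are at most $CD/\Lambda$ of them. Each treatment overshoots by at most $N$ units in the wave in which it reaches $i$. Hence
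$$\sum_{d\ne1}w^d(h_t^d-i)_+\le CD+kN\Lambda\le CD.$$
Combining this with (A.5) and $\sum_dw^d(h_t^d-A_t)=0$ gives
$$\sum_dw^d|h_t^d-A_t|\le C_4D\qquad(t\le T).\tag{A.7}$$

**Step 3: every treatment has $h_T^d\ge A-CD$.**

For treatment 1 this is (A.5). Let $C_5\ge1$ be large. Since $N\Lambda\le D$, we can choose $t_0$ with $C_5D\le A-A_{t_0}\le2C_5D$. Put $i=\lfloor A_{t_0}\rfloor$.

Suppose that some $d'\ne1$ has $h_T^{d'}\le A-C_6D$. Counts never decrease, so the same bound holds at all earlier times. At every regular $t\in[t_0,T)$, part 3 of Lemma 6, with $H=A+C_2D$ and $b=C_6D$, gives
$$1-p_t^1\ge\exp(-A+cC_6D-CD).$$
For $d\ne1$ with $h_t^d\ge i$, part 2 with $H=A_{t_0}-C_2D$ and $b=0$ gives
$$p_t^d\le\exp(-A+2C_5D+CD).$$
If $C_6$ is large relative to $C_5$, these treatments have $q_t^d\le e^{-z}$.

Now count the units assigned to inferior treatments in waves $t_0+1,\dots,T$. By (A.6) and (E2), at most $CD/\Lambda$ go to treatments that start the wave with $h^d\ge i$. By (A.7), at most
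$$\Lambda^{-1}\sum_{d\ne1}w^d(i-h_{t_0}^d)_++kN\le CD/\Lambda$$
go to the others. Neither constant depends on $C_5$ or $C_6$. By (A.5), however, inferior treatments receive at least $(C_5/2-C_2)D/\Lambda$ units in these waves. For large $C_5$ this is a contradiction.

Together with (A.7), this proves the statements about shares in claim 2.

**Step 4: posterior probabilities have the stated exponents, and the choice is correct.**

By Step 3, no treatment is light or hidden at $T$. Part 2 of Lemma 6 gives $p_T^d\le\exp(-A+CD)$ for all $d\ne1$. As in Step 2, part 3 gives $1-p_T^1\ge\exp(-A-CD)$. Since $\log k\le D$,
$$|-\log(1-p_T^1)-A|\le CD.$$

Let $d\ne1$ have $w^d\ge\epsilon_T$. By (A.7), both $h_T^1$ and $h_T^d$ are at most $H=A+C_4D/w^d\le2A$. Since $y_d\ge y_-$, part 1 of Lemma 6 shows that all other inferior draws lie below $y_d$ with posterior probability at least $1-ke^{-z}\ge1/2$. Part 3 then gives $p_T^d\ge\frac12\exp(-H-CD)$. This completes claim 2.

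Finally, Step 3 and (A.2) give $m_T^d\ge cA/(\Delta^d)^2$ for $d\ne1$, and (A.3) gives $|x_T^d-\theta^d|\le C\Delta^d\sqrt{z/A}$. The posterior mean differs from $x_T^d$ by at most $1/m_T^d$, so it lies within $\Delta^d/3$ of $\theta^d$. In the same way, the posterior mean of treatment 1 lies within $\delta/3$ of $\theta^1$. Thus $d_T^*=1$, and its posterior expected regret is at most $1-p_T^1$. □

### A.5 Proof of Proposition 1

1. Take $N=1$ and $\boldsymbol\theta=(2/3,1/3,\dots,1/3)$, and let $k\to\infty$. Then $w^d=1/(2(k-1))$ for $d\ne1$, and $\Lambda\sim w^dK(1/3,2/3)$. Choose $T$ with $A_T\sim\lambda\log k$, so that $T/k\to\infty$.

   Suppose the first limit in (4.3) holds. With probability tending to one, all but $o(k)$ inferior treatments then have $m_T^d=(1+o(1))w^dT$. By part 2 of Lemma 2, all but $o(k)$ of these also have $x_T^d=1/3+o(1)$. Fix $y\in(2/3,3/4)$. Then $\Pi_T(\tilde\theta^1<y)\to^p1$, while each of these treatments has
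$$\Pi_T(\tilde\theta^d>y)\ge\exp\left(-(1+o(1))A_T\frac{K(1/3,y)}{K(1/3,2/3)}\right).$$
   By independence, $1-p_T^1$ is at least a constant times the minimum of 1 and the sum of these probabilities. Letting $y\downarrow2/3$ gives $-\log(1-p_T^1)/A_T\le(1-1/\lambda)_++o_p(1)$. The second limit in (4.3) therefore fails.

2. Take $k$ odd, $T=1+(J+1/2)(k-1)$ and $\theta^1=2/3$. Choose the other means so close to $1/3$ that $\sum_{d\ne1}|w^d-1/(2(k-1))|\le1/k$. Since $G^d(u,v)$ is strictly monotone in $\theta^d$, we can also ensure that $G^d(u,v)\ne G^{d'}(u,v')$ for all $d\ne d'$ and all $u,v,v'$ in the finite set $\{1/k+i/2:0\le i\le T\}$.

   Fix $k$ and let $N\to\infty$. The first wave has shares $1/k$. If $(m_t^1,m_t^d)/N\to^p(u,v)$ with $u,v>0$, the tail bounds used in the proof of Lemma 6 give
$$-N^{-1}\log\Pi_t(\tilde\theta^d>\tilde\theta^1)\to^pG^d(u,v).$$
   By (3.1), every inferior treatment other than the one with the smallest $G^d$ then has $q_t^d\to^p0$. The two remaining shares are at most $1/2$, so both converge to $1/2$. By induction, $m_T^d/N\to^p1/k+i_d/2$ for some integers $i_d$.

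   Each such number differs from $T/(2(k-1))$ by at least $1/4-1/k$. The total deviation of shares is thus at least $(k-1)(1/4-1/k)/T-1/k-o_p(1)$. Now let $k\to\infty$, with $N$ growing sufficiently fast. □

### A.6 Proof of Proposition 2

The error bound uses a mixture argument, as in Garivier and Kaufmann (2016). Fix $d\ne1$. Let $Z_T$ be the likelihood of the outcomes of treatments 1 and $d$, averaged over the prior and divided by its value at $(\theta^1,\theta^d)$. This is a nonnegative supermartingale starting at 1.

Put $s=1/(NT+1)$. The map $v\mapsto(1-s)(\theta^1,\theta^d)+sv$ sends the triangle $\{v\in[0,1]^2:v^1>v^d\}$ to a subset of itself of area $s^2/2$. On that subset, the likelihood is at least $(1-s)^{NT}\ge1/e$ times its value at the truth. Hence
$$1-p_T^d\ge\Pi_T(\tilde\theta^1>\tilde\theta^d)\ge\frac1{2e(NT+1)^2Z_T}.$$
Stopping and choosing $d$ thus requires $Z_T\ge k/\rho$ for some $T$. By Ville's inequality, this has probability at most $\rho/k$. Summing over $d$ proves the error bound.

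For the sample size, Theorem 1 gives, for every $T\ge1$,
$$-\log(1-p_T^1)\ge A_T-C\sqrt{A_T\log(k+A_T)}-C\Lambda U,$$
because the right side is negative when $\epsilon_T>1$. For $T<\sigma$, the left side is at most $\ell+\log(6k)+2\log(NT+1)$. Using $k\le C/\Lambda$, we obtain
$$A_T\le\ell+C\sqrt{A_T\log(k+A_T)}+C\log(2/\Lambda)+C\Lambda U.$$
If $A_T\le2\ell$, the square root is at most $C\sqrt{\ell\log(k+\ell)}$. If $A_T>2\ell$, the inequality forces $A_T\le C(\log(2/\Lambda)+\Lambda U)$. In particular, $\sigma$ is finite almost surely. Since $N\le U$, in either case
$$N\sigma\Lambda\le\ell+C\sqrt{\ell\log(k+\ell)}+C\log(2/\Lambda)+C\Lambda U.$$
Taking expectations and applying (4.1) completes the proof. □
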